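# Optimal Generalization Bounds for Surrogate Sharpness in Offline Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline optimizer can be regularized by limiting how far its surrogate's average prediction moves under small parameter perturbations. Dao et al. (2024a) support this practice with a bound on generalized sharpness in terms of empirical sharpness. Their bound has a curvature-dependent multiplier and a remainder of order $\sqrt{m/n}$, up to logarithms, for $m$ parameters and $n$ designs. We prove a bound with multiplier one for all Lipschitz surrogates, in which $m$ is replaced by an effective dimension that decreases as the surrogate becomes flatter. For flat convex surrogates, the dimension-dependent term drops to order $m/n$. A matching lower bound determines the sample complexity of the sharpness constraint up to absolute constants, including its logarithmic factor, at every degree of non-convexity. We also treat the original assumptions, which restrict only the output range and the mean prediction. There the optimal multiplier is exactly two, which shows that the earlier bound needs correction.

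## 1 Introduction

Offline optimization searches for a good design using a surrogate fitted to past experiments. The IGNITE method of Dao et al. (2024a) fits this surrogate subject to a bound on its *sharpness*: the largest change in its average prediction under a parameter perturbation of norm at most $\rho$. Training controls this quantity only on the offline data. We therefore need to know when an empirically flat surrogate is also flat on the population.

The main theorem of that work addresses this question when the mean prediction is strongly convex in the parameters. In the range covered by its proof, its multiplier is at least the condition number of the Hessian. Generic uniform convergence avoids such a multiplier, but charges for every parameter however flat the surrogate is. We make the following contributions.

**1.** We prove a bound with multiplier one that needs neither smoothness nor convexity. Its remainder adapts to the sharpness of the surrogate and to its average non-convexity (Theorem 1).

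**2.** We show that this bound is optimal. This gives the sample complexity of the sharpness constraint up to absolute constants (Theorem 2).

**3.** Under the assumptions of Dao et al., we prove a bound with multiplier arbitrarily close to two, in which the condition number appears only inside a logarithm. A variant has multiplier two and needs no convexity (Theorem 3).

**4.** We show that under those assumptions neither the multiplier two nor the square-root remainder can be improved. The first example also contradicts the earlier theorem (Theorem 4).

## 2 Problem Definition and Related Works

### 2.1 Problem Definition

The offline dataset $\mathcal D$ contains designs $x_1,\dots,x_n$ drawn independently from a distribution $P$ on $\mathcal X$, along with their oracle values. A surrogate $g(x;\omega)$ is measurable in $x$ and has parameter $\omega\in\mathbb R^m$. Its mean predictions are

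$$h(\omega)\triangleq\mathbb E\,g(x;\omega),\qquad \hat h(\omega)\triangleq\frac1n\sum_{i=1}^n g(x_i;\omega).$$

We write $B(\omega,r)$ for a closed Euclidean ball and $B(r)=B(0,r)$. The parameter is searched over $B(\tau)$, the perturbation radius is $\rho\in(0,\tau]$, and $\kappa\triangleq\tau/\rho$. Our bounds are uniform over $B(\tau)$, so they cover every fitting procedure. The symbols $c,C$ denote positive absolute constants that may change between lines.

### 2.2 Related Works

**Sharpness.** Foret et al. (2021) and Norton and Royset (2023) bound the population *risk* by a worst-case perturbed empirical risk. Schliserman et al. (2025) show that flat empirical minima can have large risk in convex problems. Dao et al. (2024b) regularize offline optimizers with a related sensitivity measure. The closest work, Dao et al. (2024a), bounds the population *sharpness*, as we do. Our Theorem 3 uses Norton and Royset's idea of placing fixed net points inside every perturbation ball.

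**Uniform convergence.** Standard chaining gives a sharpness gap of order $L\rho\sqrt{m\log(1+\kappa)/n}$ for $L$-Lipschitz surrogates. Related results concern gradients (Mei et al., 2018; Foster et al., 2018), gradients localized around an optimum (Xu and Zeevi, 2020), and subgradients of weakly convex losses (Davis and Drusvyatskiy, 2022; Ruan, 2024). We localize instead to the set of flat parameters, which may extend across the whole search region.

**Stochastic convex optimization.** Carmon et al. (2023) show that $\tilde O(m/\epsilon+1/\epsilon^2)$ samples make every $\epsilon$-approximate empirical minimizer of a normalized convex problem $40\epsilon$-optimal. We borrow their decomposition into a linear part and a nonnegative Bregman divergence. Their theorem does not give ours: a convex surrogate of sharpness $\epsilon$ is in general only an $O(\kappa\epsilon)$-approximate minimizer, so that route loses a factor $\kappa$ in the multiplier. Our new ingredient is a variance bound between any two flat parameters (Lemma 5). Our lower bound builds on the randomly activated spherical caps of Feldman (2016). We tilt the caps, tune their width, and add a concave correction.

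## 3 Sharpness Constraints and Their Guarantees

### 3.1 Generalized and Empirical Sharpness

Following Dao et al. (2024a), define

$$\mathcal R_{\mathcal X}(\omega)\triangleq\sup_{\|\delta\|\le\rho}|h(\omega+\delta)-h(\omega)|,\qquad 
\mathcal R_{\mathcal D}(\omega)\triangleq\sup_{\|\delta\|\le\rho}|\hat h(\omega+\delta)-\hat h(\omega)|.$$

Their hypotheses are as follows. We take the region of positive curvature to include the perturbed parameters.

**Assumption 1 (regular mean).** The surrogate takes values in $[0,1]$ and $h$ is twice continuously differentiable. Moreover, $\nabla^2h\preceq\lambda_{\max}I$ everywhere and $\nabla^2h\succeq\lambda_{\min}I\succ0$ on $B(\tau+\rho)$.

Put $G(\omega)=\|\nabla h(\omega)\|$, $\chi=\lambda_{\max}/\lambda_{\min}$ and $J=(1+\sqrt{\log n/m})^2$. Their Theorem 2 states that, for $0<\sigma^2\le2/(m\lambda_{\min})$, with probability at least $1-\alpha$ and uniformly in $\omega$,

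$$\mathcal R_{\mathcal X}(\omega)\le\frac{2G(\omega)\rho+\lambda_{\max}\rho^2}{m\sigma^2\lambda_{\min}}\left(\mathcal R_{\mathcal D}(\omega)+\sqrt{\frac{m\log\big(1+\frac{J\|\omega\|^2}{m\sigma^2}\big)+2\log\frac n\alpha+4\log(8n+4m)}{n-1}}\right).\tag{1}$$

Their proof also uses $Jm\sigma^2\le\rho^2$. With that restriction, the multiplier is at least $\chi+2G(\omega)/(\rho\lambda_{\min})$.

### 3.2 Certifying the Constraint

Sharpness-constrained training minimizes a fitting loss subject to $\mathcal R_{\mathcal D}(\omega)\le\epsilon$. The guarantee we want is

$$\text{for all }\omega\in B(\tau):\qquad\mathcal R_{\mathcal D}(\omega)\le\epsilon\ \Longrightarrow\ \mathcal R_{\mathcal X}(\omega)\le\epsilon+\Delta.\tag{2}$$

**Remark.** In practice, IGNITE constrains $\rho\|\nabla\hat h(\omega)\|$. If $\nabla\hat h$ is $\beta$-Lipschitz, this quantity is within $\beta\rho^2/2$ of $\mathcal R_{\mathcal D}(\omega)$, so (2) applies with threshold $\epsilon+\beta\rho^2/2$.

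## 4 Theoretical Analysis

### 4.1 The Optimal Bound for Lipschitz Surrogates

**Assumption 2 (regular predictions).** Let $L>0$ and $\mu\in[0,\infty]$. Each $g(x;\cdot)$ is $L$-Lipschitz on $B(\tau+\rho)$. If $\mu<\infty$, there is also a measurable $\mu_x\in[0,\infty)$ with $\mathbb E\mu_x\le\mu$ such that $g(x;\cdot)+\frac{\mu_x}2\|\cdot\|^2$ is convex on that ball.

The case $\mu=\infty$ covers every Lipschitz surrogate, including ReLU networks on bounded inputs. The case $\mu=0$ covers Lipschitz convex surrogates, such as convex quadratics of the kind that Dao et al. use as their example. Define the effective dimension at sharpness level $\epsilon$, and the corresponding rate, by

$$m_{\rm eff}(\epsilon)\triangleq m\log\left(1+\frac\tau\rho\min\left\{1,\frac{\epsilon+\mu\rho\tau}{L\rho}\right\}\right),\qquad
\Phi(\epsilon)\triangleq L\rho\sqrt{\frac{m_{\rm eff}(\epsilon)+\log(e/\alpha)}n}.$$

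**Theorem 1.** *Let Assumption 2 hold and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, every $\omega\in B(\tau)$ satisfies both*

$$\mathcal R_{\mathcal X}(\omega)\le\mathcal R_{\mathcal D}(\omega)+C\,\Phi\big(\mathcal R_{\mathcal X}(\omega)\big),\tag{3}$$

$$\mathcal R_{\mathcal X}(\omega)\le\mathcal R_{\mathcal D}(\omega)+C\,\Phi\Big(\mathcal R_{\mathcal D}(\omega)+\frac{L\tau m}n\Big).\tag{4}$$

Since $m_{\rm eff}\le m\log(1+\kappa)$, the rate is never worse than the chaining rate of Section 2.2. For convex surrogates, (4) and $\log(1+y)\le y$ give

$$\mathcal R_{\mathcal X}(\omega)\le\mathcal R_{\mathcal D}(\omega)+C\left(\sqrt{\mathcal R_{\mathcal D}(\omega)\frac{L\tau m}n}+\frac{L\tau m}n+L\rho\sqrt{\frac{\log(e/\alpha)}n}\right).\tag{5}$$

For example, if each $g(x;\cdot)$ is convex with values in $[0,1]$ on $B(3\tau)$, we may take $L=1/\tau$. The dimension then enters (5) only through $\sqrt{\mathcal R_{\mathcal D}(\omega)\,m/n}+m/n$.

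**Proof Sketch.** The complete derivation is in Appendices A–C. It has three steps.

**1.** Compare the increments $g(x;\omega+\delta)-g(x;\omega)$ at two flat parameters. Affine terms cancel, so the difference is a combination of three Bregman divergences. Its second moment is at most a multiple of the sharpness level times the distance between the parameters (Appendix A).

**2.** Remove one linear function of $\delta$, whose sampling error is dimension-free, and chain the rest over the flat parameters (Appendix B).

**3.** Take a union bound over sharpness levels. Its cost, and the linear term of Bernstein's inequality, are both absorbed by $\Phi$ (Appendix C).

To state optimality, let $n_*$ be the least integer such that, for all $n\ge n_*$ and all $(P,g)$ satisfying Assumption 2, guarantee (2) holds with probability at least $1-\alpha$.

**Theorem 2.** *Let $m\ge3$, $\tau\ge8\rho$, $0<\Delta\le\epsilon\le L\rho/64$ and $0<\alpha\le1/8$. For every $\mu\in[0,\infty]$,*

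$$c\,\frac{L^2\rho^2}{\Delta^2}\Big(m_{\rm eff}(\epsilon)+\log\frac1\alpha\Big)\ \le\ n_*\ \le\ C\,\frac{L^2\rho^2}{\Delta^2}\Big(m_{\rm eff}(\epsilon)+\log\frac1\alpha\Big).$$

The proof is in Appendix D.

**Remark.** Take $\mu=0$ and $\Delta=\epsilon$. When $\epsilon\le L\rho^2/\tau$, the dimension-dependent part of $n_*$ has order $mL\tau/\epsilon$. Above that level it has order $m(L\rho/\epsilon)^2\log(1+\tau\epsilon/(L\rho^2))$. Non-convexity acts by adding $\mu\rho\tau$ to the sharpness level.

### 4.2 The Optimal Bound When Only the Mean Is Regular

Assumption 1 places no continuity condition on individual predictions. The next result covers that setting.

**Theorem 3.** *Let $g$ take values in $[0,1]$, and let $\Lambda(\omega)$ be the Lipschitz constant of $h$ on $B(\omega,\rho)$. Fix $\theta\in(0,1]$. With probability at least $1-\alpha$, every $\omega\in B(\tau)$ satisfies*

$$\mathcal R_{\mathcal X}(\omega)\le2\mathcal R_{\mathcal D}(\omega)+3\theta\rho\Lambda(\omega)+\sqrt{\frac{2m\log(1+4\kappa/\theta)+2\log(2/\alpha)}n}.\tag{6}$$

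*Under Assumption 1, for each fixed $\eta\in(0,1)$, with the same probability and uniformity,*

$$(1-\eta)\mathcal R_{\mathcal X}(\omega)\le2\mathcal R_{\mathcal D}(\omega)+\sqrt{\frac{2m\log(1+24\kappa\chi/\eta)+2\log(2/\alpha)}n}.\tag{7}$$

*If the lower Hessian bound is dropped from Assumption 1, then $\Lambda(\omega)\le\sqrt{2\lambda_{\max}}$. Taking $\theta=n^{-1/2}$ in (6) then gives multiplier two and a vanishing remainder.*

**Theorem 4.** *In each case below there is a pair $(P,g)$ satisfying Assumption 1 with $\lambda_{\min}=\lambda_{\max}=\lambda$, and with $g$ smooth in $\omega$, for which the stated event has probability at least $1/2$.*

*(a) Let $m,n\ge1$, $\eta\in(0,1/4]$ and $H=1/(16\kappa^2)$. Some $\omega\in B(\eta\rho)$ has*

$$G(\omega)\le\eta\lambda\rho,\qquad\mathcal R_{\mathcal X}(\omega)\ge H,\qquad\mathcal R_{\mathcal D}(\omega)\le\big(\tfrac12+3\eta\big)H.$$

*(b) Let $\kappa\ge64$ and $n\ge\kappa^2m\log\kappa$. Some $\omega\in B(\tau)$ has*

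$$\mathcal R_{\mathcal X}(\omega)\ge\frac1{182}\sqrt{\frac{m\log\kappa}n},\qquad\mathcal R_{\mathcal D}(\omega)\le\frac1{8\sqrt n}.$$

The proofs are in Appendices E and F. By (a), no multiplier below two admits a remainder that vanishes uniformly over this class. By (b), for fixed $\chi$ and $\eta$, the term $\sqrt{m\log\kappa/n}$ in (7) is needed with any fixed multiplier once $m\log\kappa$ is large. Thus convexity of the mean alone gives neither the multiplier nor the rate of (5).

**Remark.** Part (a) contradicts (1), even under the restriction $Jm\sigma^2\le\rho^2$. Take $\eta=0.1$, $\alpha=1/4$, $m=\lceil\sqrt n\rceil$ and $m\sigma^2=\rho^2/J$. As $n\to\infty$, the multiplier at the exhibited parameter is at most $1.2+o(1)$, and the remainder vanishes. So (1) would imply $H\le0.96H+o(1)$. The proof of (1) applies a PAC-Bayes bound to a quantity involving the unperturbed value $\hat h(\omega)$, which that bound does not control for data-dependent $\omega$.

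## 5 Conclusion

For Lipschitz surrogates, empirical sharpness controls generalized sharpness with multiplier one, and the optimal statistical cost is set by $m_{\rm eff}$. For convex and nearly convex surrogates, a tighter sharpness constraint lowers this effective dimension. When only the mean prediction is regular, the optimal multiplier is two and the square-root dependence on dimension remains.

## References

- Boucheron, Lugosi and Massart (2013). *Concentration Inequalities.* Oxford University Press.
- Carmon, Livni and Yehudayoff (2023). The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398.
- Dao, Nguyen, Truong and Hoang (2024a). Incorporating surrogate gradient norm to improve offline optimization techniques. NeurIPS. arXiv:2503.04242.
- Dao, Nguyen, Truong and Hoang (2024b). Boosting offline optimizers with surrogate sensitivity. ICML. arXiv:2503.04181.
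- Davis and Drusvyatskiy (2022). Graphical convergence of subgradients in nonconvex optimization and learning. arXiv:1810.07590.
- Feldman (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS.
- Foret, Kleiner, Mobahi and Neyshabur (2021). Sharpness-aware minimization for efficiently improving generalization. ICLR.
- Foster, Sekhari and Sridharan (2018). Uniform convergence of gradients for non-convex learning and optimization. arXiv:1810.11059.
- Mei, Bai and Montanari (2018). The landscape of empirical risk for non-convex losses. arXiv:1607.06534.
- Norton and Royset (2023). Diametrical risk minimization: Theory and computations. arXiv:1910.10844.
- Rockafellar and Wets (1998). *Variational Analysis.* Springer.
- Ruan (2024). On the uniform convergence of subdifferentials in stochastic optimization and learning. arXiv:2405.10289.
- Schliserman, Vansover-Hager and Koren (2025). Flat minima and generalization: Insights from stochastic convex optimization. arXiv:2511.03548.
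- Shevtsova (2011). On the absolute constants in the Berry–Esseen type inequalities for identically distributed summands. arXiv:1111.6554.
- Talagrand (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer.
- Xu and Zeevi (2020). Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186.

# Proofs of Theoretical Results

In Appendices A–D we replace $g(x;\omega)$ by $g(x;\rho\omega)/(L\rho)$. This divides both sharpness values by $L\rho$ and replaces $\mu$ by $\mu\rho/L$. We may therefore assume

$$L=\rho=1,\qquad\tau=\kappa,\qquad m_{\rm eff}(\epsilon)=m\log\big(1+\kappa\min\{1,\epsilon+\mu\kappa\}\big).$$

We write $(P_n-P)f=\frac1n\sum_if(x_i)-\mathbb Ef(x)$ and $f_{\omega,\delta}(x)=g(x;\omega+\delta)-g(x;\omega)$. For $s\in(0,1]$, define the deterministic set

$$W_s\triangleq\big\{\omega\in B(\kappa):\min\{1,\mathcal R_{\mathcal X}(\omega)+\mu\kappa\}\le s\big\}.$$

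## A Upper-Bound the Variance of Increments with $\mathcal R_{\mathcal X}$

**Lemma 5.** *Suppose $W_s\neq\emptyset$, and put $q=\kappa s$. There is a measurable $\zeta:\mathcal X\to B(1)$ such that $F_{\omega,\delta}\triangleq f_{\omega,\delta}-\langle\zeta,\delta\rangle$ has the following property. For $\omega,\omega'\in W_s$ and $\delta,\delta'\in B(1)$, with $r=\|\omega-\omega'\|/\kappa+\|\delta-\delta'\|$,*

$$|F_{\omega,\delta}-F_{\omega',\delta'}|\le4\min\{1,\kappa r\},\qquad\mathbb E(F_{\omega,\delta}-F_{\omega',\delta'})^2\le144\,qr.$$

**Proof.** Let $d=\|\omega-\omega'\|\le2\kappa$ and $d'=\|\delta-\delta'\|\le2$. For any $\zeta$ with values in $B(1)$, the Lipschitz condition gives

$$|F_{\omega,\delta}|\le2,\qquad|F_{\omega,\delta}-F_{\omega',\delta}|\le2\min\{1,d\},\qquad|F_{\omega',\delta}-F_{\omega',\delta'}|\le2d'.\tag{8}$$

This proves the first claim. For the second, it suffices to show

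$$\mathbb E(F_{\omega,\delta}-F_{\omega',\delta})^2\le72sd,\qquad\mathbb E(F_{\omega',\delta}-F_{\omega',\delta'})^2\le72qd'.\tag{9}$$

If $s=1$, take $\zeta=0$. Then (9) follows from (8).

Now let $s<1$. Then $\mu<\infty$, and $\mathcal R_{\mathcal X}+\mu\kappa\le s$ on $W_s$. Each $\omega\in W_s$ is interior to $B(\kappa+1)$. Let $\zeta_\omega(x)+\mu_x\omega$ be the least-norm subgradient of $g(x;\cdot)+\frac{\mu_x}2\|\cdot\|^2$ at $\omega$. It is measurable in $x$ (Rockafellar and Wets, 1998, Chapter 14). For $y\in B(\kappa+1)$,

$$D_\omega(y)\triangleq g(x;y)-g(x;\omega)-\langle\zeta_\omega(x),y-\omega\rangle\ge-\frac{\mu_x}2\|y-\omega\|^2.\tag{10}$$

Letting $y$ approach $\omega$ from the direction $\zeta_\omega(x)$ shows that $\|\zeta_\omega(x)\|\le1$. Taking expectations in (10), with $y-\omega$ a unit vector along $\mathbb E\zeta_\omega$, gives

$$\|\mathbb E\zeta_\omega\|\le\mathcal R_{\mathcal X}(\omega)+\mu/2\le s.$$

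The expectation of (10), with base point $\omega'$ and $y=\omega$, then gives

$$h(\omega')-h(\omega)\le sd+\mu d^2/2\le2sd.$$

Take any $y\in B(\omega',1)$. We have $h(y)-h(\omega')\le s$ and $\|y-\omega\|\le1+d\le3\kappa$. Hence

$$\mathbb ED_\omega(y)\le s+2sd+s(1+d)\le3s(1+d).$$

Inequality (10) bounds the negative part of $D_\omega(y)$, so

$$\mathbb E|D_\omega(y)|\le\mathbb ED_\omega(y)+\mu\|y-\omega\|^2\le6s(1+d).\tag{11}$$

This holds for every pair of points in $W_s$, including equal ones.

Fix $\omega_0\in W_s$ and set $\zeta=\zeta_{\omega_0}$. Expanding the definitions gives

$$F_{\omega,\delta}-F_{\omega',\delta}=D_\omega(\omega+\delta)-D_\omega(\omega'+\delta)+D_\omega(\omega'),$$

$$F_{\omega',\delta}-F_{\omega',\delta'}=D_{\omega_0}(\omega'+\delta)-D_{\omega_0}(\omega'+\delta').$$

By (11), their first absolute moments are at most $18s(1+d)$ and $12s(1+2\kappa)\le36q$, respectively. Multiply these by the uniform bounds in (8) and use $(1+d)\min\{1,d\}\le2d$. This proves (9). ∎

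## B Upper-Bound $|\mathcal R_{\mathcal X}-\mathcal R_{\mathcal D}|$ at a Fixed Sharpness Level

We use Bernstein's inequality in the following form (Boucheron et al., 2013). If $|f|\le b$ and $\mathbb Ef^2\le V$, then with probability at least $1-2e^{-u}$,

$$|(P_n-P)f|\le\sqrt{2Vu/n}+2bu/n.$$

**Lemma 6.** *Fix $s\in(0,1]$ and $t\ge1$. With probability at least $1-2e^{-t}$, every $\omega\in W_s$ satisfies*

$$|\mathcal R_{\mathcal X}(\omega)-\mathcal R_{\mathcal D}(\omega)|\le C\sqrt{\frac{m\log(1+\kappa s)+t}n}+C\,\frac{m\log(1+\kappa)+t}n.$$

**Proof.** Assume $W_s\ne\emptyset$. The left side is at most

$$\|(P_n-P)\zeta\|+\sup_{\|\delta\|\le1}|(P_n-P)F_{\omega,\delta}|.$$

The first term has mean at most $n^{-1/2}$, and changing one design changes it by at most $2/n$. By the bounded differences inequality, it is at most $(1+\sqrt{2t})/\sqrt n$ with probability at least $1-e^{-t}$.

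For the second term we chain along doubly exponential scales, as in Talagrand (2014). Put

$$q=\kappa s,\quad v=\min\{1,q\},\quad\ell=1+\log\max\{1,q\}+\frac tm,\quad\theta_k=e^{-2^k\ell},\quad u_k=2^km\ell\quad(k\ge0).$$

Let $T_k\subseteq W_s\times B(1)$ be the product of a maximal $\kappa\theta_k$-separated subset of $W_s$ and a maximal $\theta_k$-separated subset of $B(1)$. It is a $2\theta_k$-net in the metric $r$ of Lemma 5. Comparing volumes gives $|T_k|\le(3/\theta_k)^{2m}\le e^{5u_k}$.

The links at level $0$ are the functions $F_z$ with $z\in T_0$. They are bounded by $2$. Since $F_{\omega,0}=0$, their second moments are at most $144v$.

The links at level $k\ge1$ are the differences $F_z-F_{z'}$ with $z\in T_k$, $z'\in T_{k-1}$ and $r(z,z')\le4\theta_{k-1}$. By Lemma 5, they are bounded by $16\min\{1,\kappa\theta_{k-1}\}$, and their second moments are at most

$$576\,q\,\theta_{k-1}\le576\,v\,e^{-2^{k-1}}.$$

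Level $k$ has at most $e^{8u_k}$ links. Apply Bernstein's inequality to each with $u=10u_k$. Since $u_k\ge2^k(1+t)$, the total failure probability is at most $\sum_k2e^{-2u_k}\le e^{-t}$.

Every $F_{\omega,\delta}$ is a uniformly convergent sum of one link from each level. Outside the failure event, therefore,

$$|(P_n-P)F_{\omega,\delta}|\le C\sqrt{\frac{vm\ell}n}+\frac{Cm}n\Big(\ell+\sum_{k\ge1}2^k\ell\min\{1,\kappa\theta_{k-1}\}\Big).$$

In the last sum, the terms with $2^{k-1}\ell\le2\log\kappa$ total at most $8\log\kappa$. The other terms have $\kappa\theta_{k-1}\le e^{-2^{k-2}}$ and total at most $C\ell$. Finally,

$$vm\ell\le3m\log(1+q)+t,\qquad m\ell\le3m\log(1+\kappa)+t,$$

which proves the lemma. ∎

## C Proof of Theorem 1

Put $t=\log(e/\alpha)$. For each $k\ge0$, apply Lemma 6 with

$$s_k=\min\{1,2^k/(m\kappa)\},\qquad t_k=\log(4/\alpha)+k.$$

The failure probabilities sum to less than $\alpha$. We work on the event that all these bounds hold.

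**Part I. Selecting a level.** Fix $\omega$ and omit it from the notation. Let $s=\min\{1,\mathcal R_{\mathcal X}+\mu\kappa\}$ and $M=m\log(1+\kappa s)=m_{\rm eff}(\mathcal R_{\mathcal X})$. Choose the least $k$ with $s\le s_k$.

If $k=0$, then $m\log(1+\kappa s_k)\le1$. If $k\ge1$, then $s_k\le2s$ and $m\kappa s>2^{k-1}$, so

$$m\log(1+\kappa s_k)\le2M,\qquad(k-1)\log2\le\log(1+m\kappa s)\le M.$$

In both cases $m\log(1+\kappa s_k)+t_k\le C(M+t)$. Since $M\le m\log(1+\kappa)$, we obtain

$$|\mathcal R_{\mathcal X}-\mathcal R_{\mathcal D}|\le C\sqrt{\frac{M+t}n}+CY,\qquad Y\triangleq\frac{m\log(1+\kappa)+t}n.$$

**Part II. Removing $Y$.** We also have $\mathcal R_{\mathcal X}-\mathcal R_{\mathcal D}\le\mathcal R_{\mathcal X}\le s$. In this direction we may thus replace $CY$ by $\min\{s,CY\}\le\sqrt{CsY}$. Concavity gives $s\log(1+\kappa)\le\log(1+\kappa s)$, so $sY\le(M+t)/n$. This proves (3).

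**Part III. The empirical form.** Suppose $\Gamma=\mathcal R_{\mathcal X}-\mathcal R_{\mathcal D}>0$, and put $a=\mathcal R_{\mathcal D}+\mu\kappa+\kappa m/n$. If $a\ge1$, then (4) follows directly from (3). Otherwise,

$$M\le m\log(1+\kappa a+\kappa\Gamma)\le m\log(1+\kappa a)+\frac{m\kappa\Gamma}{1+\kappa a}.$$

Squaring (3) gives $\Gamma^2\le C^2(A^2+b\Gamma)$, where

$$A^2=\frac{m\log(1+\kappa a)+t}n,\qquad b=\frac{m\kappa}{n(1+\kappa a)}.$$

Hence $\Gamma\le CA+C^2b$. Since $\kappa a\ge\kappa^2m/n$,

$$b^2\le\frac mn\cdot\frac{\kappa a}{1+\kappa a}\le\frac mn\log(1+\kappa a)\le A^2.$$

As $A=\Phi(\mathcal R_{\mathcal D}+\kappa m/n)$, this proves (4). ∎

## D Proof of Theorem 2

**Part I. Upper bound.** For $n$ above the stated upper bound, $C\Phi(\epsilon)\le\Delta/2$, with $C$ as in (3). The function $\Phi^2$ is nonnegative and concave, so $\Phi(y)\le\Phi(\epsilon)y/\epsilon$ for $y\ge\epsilon$. If $\mathcal R_{\mathcal D}\le\epsilon\le\mathcal R_{\mathcal X}$, then (3) gives

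$$\mathcal R_{\mathcal X}\le\frac{\epsilon}{1-\Delta/(2\epsilon)}\le\epsilon+\Delta.$$

**Part II. Tools for the lower bound.** Call $n$ *insufficient* if some instance satisfying Assumption 2 violates (2) with probability greater than $\alpha$.

*Batching.* If $kn$ is insufficient for an integer $k\ge1$, then so is $n$. Indeed, treat $k$ independent designs as one and average their predictions. This preserves Assumption 2, $h$ and $\hat h$. To show that all $n\le n_0$ are insufficient, it is thus enough to treat $n\in[n_0/2,n_0]$.

*Change of measure.* For distributions $Q,Q'$ and an event $E$, data processing gives $n\,\mathrm{KL}(Q'\|Q)\ge Q'^n(E)\log(1/Q^n(E))-\log2$. Therefore

$$Q'^n(E)\ge\tfrac12\quad\Longrightarrow\quad Q^n(E)\ge\tfrac14e^{-2n\,\mathrm{KL}(Q'\|Q)}.\tag{12}$$

*Small samples.* Every $n\le1/(16\Delta^2)$ is insufficient. By batching and $\Delta\le1/64$, we may assume $n\ge128$. Write $\omega=(u,z)\in\mathbb R^{m-1}\times\mathbb R$, let $x$ be a uniform sign, and set

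$$g(x;\omega)=(\epsilon+1.1\Delta+2\Delta\sqrt n\,x)\,z.$$

This is linear and $1$-Lipschitz, with $\mathcal R_{\mathcal X}=\epsilon+1.1\Delta$. Writing $\bar x$ for the sample mean, we have $\mathcal R_{\mathcal D}\le\epsilon$ whenever $\sqrt n\,\bar x\in[-1.55,-0.55]$. By the Berry–Esseen theorem (Shevtsova, 2011), the distribution function of $\sqrt n\,\bar x$ is within $1/(2\sqrt n)$ of the standard normal one. The event thus has probability at least $0.23-1/\sqrt{128}>1/8$.

**Part III. Many independent locations.** Let $0<p\le1/4$. A *$(p,N)$-instance* is an instance satisfying Assumption 2 with two properties. First, $x\in\{0,1\}^N$ has independent Bernoulli$(p+16\Delta)$ coordinates $x^j$, whose sample means we denote by $\bar x^j$. Second, there are $\omega_1,\dots,\omega_N\in B(\kappa)$ such that

$$\mathcal R_{\mathcal X}(\omega_j)>\epsilon+\Delta,\qquad|\bar x^j-p|\le2\Delta\ \Longrightarrow\ \mathcal R_{\mathcal D}(\omega_j)\le\epsilon.$$

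We claim that if such an instance exists, then $n$ is insufficient whenever

$$n\le2^{-13}\,p\,\Delta^{-2}\log(N/\alpha).\tag{13}$$

If $\log(N/\alpha)\le2^{11}$, this is the small-sample case. Otherwise put $n_0=2^{-11}p\Delta^{-2}\log(N/\alpha)\ge p/\Delta^2$ and take $n\in[n_0/2,n_0]$. Under Bernoulli$(p)$, Chebyshev's inequality gives $|\bar x^j-p|\le2\Delta$ with probability at least $1/2$. Since $p+16\Delta\le1/2$, bounding KL by the chi-square divergence gives

$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p+16\Delta)\big)\le512\Delta^2/p.$$

By (12), each of these $N$ independent events has true probability at least $\frac14\sqrt{\alpha/N}\ge4\alpha/N$. At least one occurs with probability at least $1-e^{-4\alpha}>\alpha$. Batching completes the claim.

For $p=1/4$, the function $g(x;\omega)=\big(\epsilon-\Delta/2+(x-p)/8\big)z$ gives a $(p,1)$-instance. Hence

$$n_*\ge c\,\Delta^{-2}\log(1/\alpha).\tag{14}$$

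**Part IV. The dimension term.** Set

$$s=\min\{1,\epsilon+\mu\kappa\},\quad q=\kappa s,\quad\theta=\min\Big\{\frac12,\frac4q\Big\},\quad a=\frac1{2\kappa\theta},\quad p=\frac{\min\{q,8\}}{32},\quad a_0=\frac{s-\epsilon}{32}.$$

Since $\kappa\ge8$, we have $\kappa\theta\ge4$ and $a\le1/8$. Also $ap=s/32$, so $ap-a_0=\epsilon/32$. Define $b_0$ by

$$p/8+b_0=\sqrt{(\epsilon-\Delta/2)^2-(\epsilon/32)^2}.$$

Then $0\le a_0\le1/32$ and $|b_0|\le1/32$.

*The locations.* Choose a maximal family of unit vectors $v_1,\dots,v_N\in\mathbb R^{m-1}$ with pairwise inner products at most $1-\theta$, and let $\omega_j=(\kappa v_j,0)$. The caps of angular radius $\varphi=\arccos(1-\theta)$ around these vectors cover the sphere. Each has normalized measure

$$\frac{\int_0^{\sin\varphi}y^{m-3}(1-y^2)^{-1/2}\,dy}{2\int_0^1y^{m-3}(1-y^2)^{-1/2}\,dy}\le(\sin\varphi)^{m-2},$$

as the substitution $y=y'\sin\varphi$ shows. Since $\sin^2\varphi=\theta(2-\theta)\le\min\{3/4,8/q\}$ and $m\ge3$,

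$$p\log N\ge\frac{\min\{q,8\}}{32}\cdot\frac m6\log\max\Big\{\frac43,\frac q8\Big\}\ge c\,m\log(1+q)=c\,m_{\rm eff}(\epsilon).\tag{15}$$

*The surrogate.* Let $V=\operatorname{conv}\{v_1,\dots,v_N\}$, and define

$$\ell_j(u,z)=a(\langle v_j,u\rangle-\kappa)+\frac14+\frac z8,\qquad\phi(u)=\max_{y\in V}\Big\{\langle y,u\rangle-\frac\kappa4\|y\|^2\Big\},$$

$$g(x;u,z)=\max_j\,x^j[\ell_j(u,z)]_++b_0z-a_0\phi(u).$$

The gradient of $\phi$ is the Euclidean projection $\Pi_V(2u/\kappa)$. It has norm at most $1$ and is $(2/\kappa)$-Lipschitz. So $g(x;\cdot)$ has Lipschitz constant at most $a+\frac18+|b_0|+a_0\le1$. Its first two terms are convex, so Assumption 2 holds with $\mu_x=2a_0/\kappa\le\mu$.

*The surrogate is affine on each $B(\omega_j,1)$.* On this ball, for $i\ne j$,

$$\ell_j\ge-a+\tfrac14-\tfrac18\ge0,\qquad\ell_i\le-a\kappa\theta+a+\tfrac14+\tfrac18\le0.$$

The maximum in $g$ therefore equals $x^j\ell_j$. Next write $u=\kappa v_j+w$ with $\|w\|\le1$. For $i\ne j$, let $d_i=\|v_i-v_j\|\ge\sqrt{2\theta}\ge4/\kappa$. Then

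$$\langle2u/\kappa-v_j,\ v_i-v_j\rangle\le-d_i^2/2+2d_i/\kappa\le0.$$

This is the optimality condition for $\Pi_V(2u/\kappa)=v_j$. Hence $g(x;\cdot)$ is affine on the ball, with slope $\big((ax^j-a_0)v_j,\ x^j/8+b_0\big)$.

*The sharpness values.* It follows that $\mathcal R_{\mathcal D}(\omega_j)=\psi(\bar x^j)$ and $\mathcal R_{\mathcal X}(\omega_j)=\psi(p+16\Delta)$, where

$$\psi(y)=\sqrt{(ay-a_0)^2+(y/8+b_0)^2}.$$

The function $\psi$ is convex and $\frac14$-Lipschitz, and $\psi(p)=\epsilon-\Delta/2$. Thus $\psi(y)\le\epsilon$ for $|y-p|\le2\Delta$. Moreover, $0\le ap-a_0\le\psi(p)/16$, so

$$\psi'(p)\ge\frac{p/8+b_0}{8\psi(p)}\ge\frac18\sqrt{1-\frac1{256}}>\frac1{10}.$$

Convexity gives $\psi(p+16\Delta)>\epsilon+\Delta$. We have built a $(p,N)$-instance. By (13) and (15), $n_*\ge c\Delta^{-2}m_{\rm eff}(\epsilon)$. Together with (14), this proves the theorem. ∎

## E Proof of Theorem 3

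We return to the original units. Fix a $\theta\rho$-net of $B(2\tau)$ with $N\le(1+4\kappa/\theta)^m$ points. By Hoeffding's inequality, with probability at least $1-\alpha$, every net point satisfies

$$|h-\hat h|\le\nu\triangleq\sqrt{\log(2N/\alpha)/(2n)}.$$

Given $\omega\in B(\tau)$ and $\|\delta\|\le\rho$, choose net points $y$ and $y'$ within $\theta\rho$ of $\omega+(1-\theta)\delta$ and $\omega$, respectively. Both lie in $B(\omega,\rho)$, and $\|y-\omega-\delta\|\le2\theta\rho$. Therefore

$$|h(\omega+\delta)-h(\omega)|\le3\theta\rho\Lambda(\omega)+2\nu+|\hat h(y)-\hat h(y')|\le3\theta\rho\Lambda(\omega)+2\nu+2\mathcal R_{\mathcal D}(\omega).$$

This proves (6).

Under Assumption 1, a perturbation of length $\rho$ along $\nabla h(\omega)$, or in any direction if the gradient vanishes, gives $\mathcal R_{\mathcal X}(\omega)\ge G(\omega)\rho+\lambda_{\min}\rho^2/2$. Hence

$$\rho\Lambda(\omega)\le G(\omega)\rho+\lambda_{\max}\rho^2\le2\chi\mathcal R_{\mathcal X}(\omega).$$

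Taking $\theta=\eta/(6\chi)$ proves (7).

Finally, the output range and the upper Hessian bound alone give, at every $y$,

$$0\le h\big(y-\nabla h(y)/\lambda_{\max}\big)\le1-\|\nabla h(y)\|^2/(2\lambda_{\max}).$$

Thus $\Lambda(\omega)\le\sqrt{2\lambda_{\max}}$. ∎

## F Proof of Theorem 4

For $0<\lambda\le1/(8\tau^2)$, choose a smooth, concave, nondecreasing $S:[0,\infty)\to[0,1/2]$ with $S(y)=\lambda y/2$ for $y\le4\tau^2$. Set

$$h(\omega)=\tfrac14+S(\|\omega\|^2)\in\big[\tfrac14,\tfrac34\big].$$

Its Hessian $2S'I+4S''\omega\omega^\top$ is at most $\lambda I$ everywhere and equals $\lambda I$ on $B(2\tau)$. On $B(\tau)$ we have $G(\omega)=\lambda\|\omega\|$ and

$$\mathcal R_{\mathcal X}(\omega)=\lambda\rho\|\omega\|+\lambda\rho^2/2.\tag{16}$$

Adding mean-zero noise of magnitude at most $1/4$ to $h$ yields a surrogate satisfying Assumption 1.

**Part (a).** Take $\lambda=1/(8\tau^2)$, so that $H=\lambda\rho^2/2$. Choose $N\ge\eta^{-n}$ smooth functions $\phi_j$ with values in $[0,1]$ and disjoint supports in $B(\eta\rho)$, and points $\omega_j$ with $\phi_j(\omega_j)=1$. With independent Bernoulli$(\eta)$ coordinates $x^j$, let

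$$g(x;\omega)=h(\omega)+\frac H2\sum_j(x^j-\eta)\phi_j(\omega).$$

With probability at least $1-1/e$, some $j$ has $\bar x^j=1$. For that $j$,

$$\hat h(\omega_j)-\tfrac14\in\Big[\tfrac{1-\eta}2H,\ \big(\tfrac{1-\eta}2+\eta^2\big)H\Big].$$

Considering points inside and outside $B(\eta\rho)$ separately shows that, throughout $B(\omega_j,\rho)$,

$$\hat h-\tfrac14\in\big[-\eta H/2,\ (1+\eta)^2H\big].$$

Hence $\mathcal R_{\mathcal D}(\omega_j)\le(\frac12+\frac52\eta+\eta^2)H\le(\frac12+3\eta)H$. Also $G(\omega_j)\le\eta\lambda\rho$, and (16) gives $\mathcal R_{\mathcal X}(\omega_j)\ge H$.

**Part (b).** Put $\gamma=\sqrt{m\log\kappa/(8n)}\le1/\kappa$ and $\lambda=\gamma/(32\tau\rho)\le1/(8\tau^2)$. Choose a maximal family $\omega_1,\dots,\omega_N$ in the shell $\tau/2\le\|\omega\|\le\tau$ with pairwise distances greater than $4\rho$. Comparing volumes gives

$$N\ge(1-2^{-m})(\kappa/4)^m\ge(\kappa/8)^m\ge\kappa^{m/2}.$$

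Let $\phi_j$ be smooth with values in $[0,1]$, equal to $1$ on $B(\omega_j,\rho)$ and supported in $B(\omega_j,2\rho)$. With independent signs $x^j$ of mean $\gamma$, define

$$g(x;\omega)=h(\omega)+\sum_j\Big(\frac{x^j}\gamma-1\Big)\phi_j(\omega)\big(h(\omega)-h(\omega_j)\big).$$

The noise has mean zero and magnitude at most $(2/\gamma)\cdot4\lambda\tau\rho=1/4$. By (16) and the form of $g$ on $B(\omega_j,\rho)$,

$$\frac\gamma{64}\le\mathcal R_{\mathcal X}(\omega_j)\le\frac\gamma{16},\qquad\mathcal R_{\mathcal D}(\omega_j)=\frac{|\bar x^j|}\gamma\,\mathcal R_{\mathcal X}(\omega_j)\le\frac{|\bar x^j|}{16}.$$

For uniform signs, $|\bar x^j|\le2/\sqrt n$ has probability at least $1/2$. The KL divergence of a uniform sign from a sign of mean $\gamma$ is $-\frac12\log(1-\gamma^2)\le\gamma^2$. By (12), each of these $N$ independent events has true probability at least $\frac14\kappa^{-m/4}$. At least one occurs with probability at least $1-\exp(-\kappa^{m/4}/4)>1/2$. Since $64\sqrt8<182$, the claim follows. ∎

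## G Limitation

Like (1), our bounds take the population average under the distribution that generated the offline designs. They do not address distribution shift or the oracle value of the returned design. Theorem 1 holds for all thresholds and dimensions, but we prove matching lower bounds only in the range stated in Theorem 2, which excludes $\Delta>\epsilon$. We have not optimized the absolute constants, and we report no experiments.
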